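\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf On the Speed Limit of Multivariable Extremum Seeking Control using a Sliding Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that FFT-based extremum seeking has a speed limit that does not depend on the integral gains. We consider a static map, a sliding rectangular window with its mean removed, and a gradient estimate read from the in-phase part of each dither bin. On an affine cost, every solution with bounded steps lowers the cost at a mean rate of at most \emph{half the r.m.s.\ rate at which the dither alone varies it}. This holds for all gains and any number of inputs. The bound is attained by a stable loop if the window spans at least six common periods of the dithers. For smooth costs and small dither, the same limit governs all transients with bounded path length and vanishing steps. For a single input on an affine cost, we also show that a taper can raise the stable gain and the speed exponentially in the window length. No linear sliding estimator that is stable for all dither phases admits a more than exponential gain. Two quadratic examples show that the resulting lower bound on the transient time has the best constant, and that one subsystem can drive another far from its optimum.
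\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) optimizes a plant without a model, by correlating the measured cost with a periodic dither \cite{krstic}. Krishnamoorthy \cite{source} studied a version for networks of $n$ subsystems in which only the total cost is measured. Each input has its own dither frequency. The gradient is read from the fast Fourier transform (FFT) of the last $N$ samples and is passed to an integrator.

Two design rules are given in \cite{source}. The window should contain whole periods of all dithers, in order to avoid spectral leakage. The gains should satisfy $K_i<\alpha_1/(\alpha_2N\bar H_id)$, where $\alpha_1,\alpha_2$ are sector bounds on the gradient, $\bar H_i$ bounds the Hessian, and $d>1$. The second rule rests on an error bound adapted from \cite{hunnekens}, which treats each estimate as a delayed value of the true partial derivative. In that description the subsystems do not interact, and the time needed to halve the error depends on neither the initial error nor the dither amplitude. It is natural to ask how fast the scheme can be made by choosing the gains and the window freely.

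The idea behind our answer is as follows. While the scheme makes progress, the measured cost contains a ramp, and a ramp leaks into every bin of a rectangular window. After demodulation and integration, this leakage returns to each input as a sinusoid at that input's own dither frequency. When the cost is falling, the sinusoid is exactly opposite to the dither. Descent therefore removes the excitation on which it depends, and beyond a certain point a larger gain makes the scheme slower. All subsystems see the same ramp, so the descent of one can even reverse the dither of another.

Speed has mostly been studied for the classical ESC loop. Tan, Ne\v{s}i\'c and Mareels identified a trade-off between speed and domain of attraction \cite{tan06}, and compared dither shapes by averaging \cite{tan08}. The time-delay approach gives explicit sufficient conditions and guaranteed decay rates \cite{yang}. Large gains have been treated by higher-order averaging \cite{bousquet}. Closest in spirit is the work of Trollberg and Jacobsen \cite{trollberg}, who used Mathieu's equation to study the local rate near the optimum without timescale separation. It is also well known that a drifting output can mislead perturb-and-observe methods \cite{femia}. We are not aware of an earlier bound on the large-signal speed of the FFT-based loop that holds for all gains, or of an exact description of its transients when gain and dither amplitude are comparable.

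The main contribution of this paper is such a bound, with its best constant. Theorem~\ref{thm:affine} gives it exactly for affine costs. Theorem~\ref{thm:time} turns it into a lower bound on the duration of transients for smooth costs, as the dither shrinks, provided that the path length stays bounded and the steps vanish. Theorem~\ref{thm:flow} identifies the flow followed by the loop within an explicit range of gains. Theorem~\ref{thm:taper} shows, for one input on an affine cost, how much other windows can help. The results are illustrated on two quadratic networks.

\section{Extremum seeking control using a sliding FFT window}

Time $k$ is counted in samples. The nominal input is $u(k)\in\mathbb R^n$, and the applied input and the measurement are
\[
\theta(k)=u(k)+d(k),\qquad d_i(k)=a_i\sin\omega_ik,\qquad y(k)=J(\theta(k)),
\]
with $a_i>0$. We write $\Delta f(k)=f(k+1)-f(k)$, and $\av{f}$ for the mean of an $N$-periodic sequence.

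\begin{assume}\label{asm:cost}
The static map $J:\mathbb R^n\to\mathbb R$ is twice continuously differentiable.
\end{assume}

\begin{assume}[Choice of dither]\label{asm:dither}
The frequencies are $\omega_i=2\pi l_i/N$, with distinct integers $0<l_i<N/2$. We write $N=\gamma P$, where $P$ is the least common period of the sampled dithers.
\end{assume}

These assumptions hold throughout. The second is the window rule of \cite[Theorem 1]{source}. Separability, $J(u)=\sum_i\xi_i(u_i)$, is assumed only where stated.

Subtracting the window mean does not change the bins at $\omega_i$. The ratio of the cost bin to the dither bin is therefore
\begin{equation}\label{eq:z}
z_i(k)=\frac{2j}{Na_i}\sum_{m=k-N+1}^{k}y(m)e^{-j\omega_im}.
\end{equation}
With gains $K=\mathrm{diag}(K_i)$, $K_i>0$, the closed loop is
\begin{equation}\label{eq:loop}
u_i(k+1)=u_i(k)-K_i\,\Re z_i(k),\qquad k\ge0,
\end{equation}
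with arbitrary initial values $u(1-N),\dots,u(0)$.

\begin{remark}
Two gradient formulas are offered as equivalent in \cite{source}: a signed magnitude and a ratio of real parts. When $z_i$ is real, both equal $\Re z_i$ wherever they are defined. During transients they can differ. Our theorems use the in-phase reading, with the dither as phase reference. Appendix~\ref{app} proves a speed limit for the signed magnitude in the case of one input in steady descent.
\end{remark}

Define
\begin{equation}\label{eq:defs}
\Omega_i=2\sin\frac{\omega_i}{2},\qquad c_i=\frac{a_i^2\Omega_i^2}{2K_i},\qquad \Gamma_i=\frac{K_i}{c_i},\qquad S_i(k)=-\frac{\Delta d_i(k)}{c_i},
\end{equation}
and $\Gamma=\mathrm{diag}(\Gamma_i)$. Since $\Delta d_i(k)=a_i\Omega_i\cos\omega_i(k+\frac12)$, orthogonality gives
\begin{equation}\label{eq:means}
\av{S}=0,\qquad \av{SS\T}=\Gamma,\qquad \av{S\,\Delta d\T}=-K,\qquad S_i(k)^2\le2\Gamma_i.
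\end{equation}

\begin{lemma}[Increment form]\label{lem:inc}
The loop \eqref{eq:loop} is equivalent to
\begin{equation}\label{eq:inc}
\Delta u(k)=-\frac1N\sum_{m=k-N+1}^{k-1}\big(S(k)-S(m)\big)\Delta y(m).
\end{equation}
For every $N$-periodic sequence $\psi(k)\in\mathbb R^n$,
\begin{equation}\label{eq:test}
\sum_{k=0}^{T-1}\psi(k)\T\Delta u(k)=-\sum_{m=0}^{T-1}\Big(\av{\psi\T S}-\av{\psi}\T S(m)\Big)\Delta y(m)+r,
\end{equation}
where $|r|\le4N\max_{k,m}|\psi(k)\T S(m)|\,\max_{-N<m<T}|\Delta y(m)|$.
\end{lemma}

\begin{proof}
We have $S_i(m)-S_i(m-1)=(2K_i/a_i)\sin\omega_im$. Thus \eqref{eq:loop} reads
\begin{equation}\label{eq:loop2}
\Delta u(k)=-\frac1N\sum_{m=k-N+1}^{k}\big(S(m)-S(m-1)\big)y(m).
\end{equation}
Summation by parts, with $S(k-N)=S(k)$, gives \eqref{eq:inc}.

Insert \eqref{eq:inc} in the left side of \eqref{eq:test} and exchange the sums. For $0\le m\le T-N$, the index $k$ runs from $m+1$ to $m+N-1$. Adding the vanishing term $k=m$ completes a period, which gives the stated coefficient. Fewer than $2N$ other values of $m$ occur, and for each of them the coefficient is in error by at most $2\max|\psi(k)\T S(m)|$.
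\end{proof}

\begin{remark}[Dither cancellation]
Suppose that a ramp $\delta k$ is added to the measurement. By \eqref{eq:inc}, this adds $(\delta/c_i)\Delta d_i(k)$ to $\Delta u_i(k)$. For any cost, the effect on $\theta$ is exactly that of replacing the injected amplitude $a_i$ by $a_i(1+\delta/c_i)$, with $S$ unchanged. Thus $c_i$ is the rate of decrease of the measurement that cancels the $i$th dither. A faster decrease reverses it.
\end{remark}

\section{Speed and Stability Analysis}

For a gradient $g\in\mathbb R^n$, let
\begin{equation}\label{eq:G}
G(g)=\av{(g\T\Delta d)^2}^{1/2}=\Big(\frac12\sum_ig_i^2a_i^2\Omega_i^2\Big)^{1/2},\qquad \beta(g)=(g\T\Gamma g)^{1/2}.
\end{equation}
Here $G$ is the r.m.s.\ change of the cost per sample caused by the dither alone. It involves neither the gains nor the window length. The number $\beta$ is a dimensionless loop gain. Also let
\begin{equation}\label{eq:v}
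\sigma(g)=-\frac{g\T Kg}{1+\beta(g)^2},\qquad v_i(g)=-K_ig_i\Big(1+\frac{\sigma(g)}{c_i}\Big).
\end{equation}
Then $g\T v=\sigma$, and $v$ is the unique solution of $(I+\Gamma gg\T)v=-Kg$.

We begin with the affine cost $J(u)=J(0)+g\T u$, which describes the loop locally at a point away from the optimum. Put $\phi=g\T S$. By \eqref{eq:inc}, the sequence $h=\Delta y$ satisfies
\begin{equation}\label{eq:h}
h(k)=-\frac1N\sum_{m=k-N+1}^{k-1}\big(\phi(k)-\phi(m)\big)h(m)+g\T\Delta d(k).
\end{equation}
The next lemma reduces this recursion to a discrete Hill equation, and uses the self-adjointness argument familiar from that theory \cite{magnus}.

\begin{lemma}[Stability on a constant slope]\label{lem:stab}
The recursion \eqref{eq:h} is exponentially stable if
\[
\beta(g)<\beta_\gamma:=\Big(\frac2\pi+\frac2\gamma\Big)^{-1}.
\]
In particular, it is exponentially stable if $\gamma\ge6$ and $\beta(g)\le1$.
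\end{lemma}

\begin{proof}
At $g=0$ all Floquet multipliers vanish, and they vary continuously along $tg$, $0\le t\le1$. It is enough to exclude multipliers $\mu$ with $|\mu|=1$ when $\beta<\beta_\gamma$. Suppose that $h\ne0$ solves the homogeneous equation and $h(k+N)=\mu h(k)$.

If $\mu=1$, then $h=\av{\phi h}-\phi\av{h}$. Averaging against $1$ and against $\phi$ gives $\av h=\av{\phi h}=-\beta^2\av h$. Hence $h=0$, a contradiction.

If $\mu\ne1$, put $w(k)=(\mu-1)^{-1}\sum_{m=k}^{k+N-1}h(m)$. Then $\Delta w=h$ and $w(k+N)=\mu w(k)$. Let $\rho(k)=\phi(k)-\phi(k-1)$. As in \eqref{eq:loop2}, we have $\Delta w(k)=-\frac1N\sum_{m=k-N+1}^k\rho(m)w(m)$, and so
\[
\Delta w(k)-\Delta w(k-1)=-\frac{1-\mu^{-1}}{N}\rho(k)w(k).
\]
Multiplying by $\overline{w(k)}$ and summing over a period gives
\begin{equation}\label{eq:hill}
\sum_{k=0}^{N-1}|\Delta w(k)|^2=(1-\mu^{-1})\av{\rho|w|^2}.
\end{equation}
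The left side is positive, so $\mu$ is real and equals $-1$. We claim that every real sequence with $w(k+N)=-w(k)$ satisfies
\begin{equation}\label{eq:form}
2|\av{\rho w^2}|\le\frac{\beta}{\beta_\gamma}E,\qquad E=\sum_{k=0}^{N-1}(\Delta w(k))^2.
\end{equation}
Applied to the real and imaginary parts of $w$, this contradicts \eqref{eq:hill}.

To prove the claim, put $\tilde w(k)=\frac12(w(k)+w(k+1))$. Summation by parts gives $\av{\rho w^2}=-2\av{\phi\tilde w\Delta w}$. Divide the period into blocks $B_t=\{tP,\dots,tP+P-1\}$, $0\le t<\gamma$, and set
\[
W_t=\tfrac12\big(w(tP)+w(tP+P)\big),\quad D_t=w(tP+P)-w(tP),\quad E_t=\sum_{B_t}(\Delta w)^2.
\]
On $B_t$ we have $\sum\phi=0$, $\sum\phi^2=P\beta^2$, and $|\tilde w-W_t|\le\frac12\sum_{B_t}|\Delta w|\le\frac12\sqrt{PE_t}$. Since $\sum_{B_t}\phi\Delta w=\sum_{B_t}\phi\,(\Delta w-D_t/P)$, the Cauchy--Schwarz inequality yields
\[
\Big|\sum_{B_t}\phi\tilde w\Delta w\Big|\le\beta\sqrt P\,|W_t|\big(E_t-D_t^2/P\big)^{1/2}+\tfrac12\beta PE_t.
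\]
Expanding $w(tP)$ in the modes $e^{j\pi(2s+1)t/\gamma}$, $0\le s<\gamma$, shows that
\[
\sum_tW_t^2\le\tfrac14\cot^2\Big(\frac{\pi}{2\gamma}\Big)\sum_tD_t^2\le\frac{\gamma^2}{\pi^2}\sum_tD_t^2.
\]
With $X^2=\sum_tD_t^2/P$, summing over the blocks gives
\[
N|\av{\phi\tilde w\Delta w}|\le\frac{\beta N}{\pi}X\sqrt{E-X^2}+\frac{\beta PE}{2}\le\frac{\beta NE}{2}\Big(\frac1\pi+\frac1\gamma\Big).
\]
This is \eqref{eq:form}. Finally, $2/\pi+1/3<1$.
\end{proof}

\begin{theorem}[Speed limit]\label{thm:affine}
Let $J$ be affine with gradient $g\ne0$, and let the gains be arbitrary.
\begin{enumerate}[(i)]
\item Every solution of \eqref{eq:loop} with bounded steps $\Delta u$ satisfies $u(T)/T\to v(g)$ and $y(T)/T\to\sigma(g)$.
\item The rate of descent obeys
\begin{equation}\label{eq:limit}
|\sigma(g)|\le\tfrac12G(g),
\end{equation}
with equality if and only if $K_i=a_i^2\Omega_i^2/(2G(g))$ whenever $g_i\ne0$.
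\item If $\beta(g)<\beta_\gamma$, then for every solution
\[
\Delta\theta_i(k)-v_i(g)-\big(1+\sigma(g)/c_i\big)\Delta d_i(k)\to0
\]
exponentially. For $\gamma\ge6$ this includes the gains that give equality in \eqref{eq:limit}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $[f]$ for the average of $f$ over $0\le k<T$. Apply \eqref{eq:test} with $\psi$ equal to the $i$th unit vector, and then with $\psi=S_ig$. By \eqref{eq:means},
\[
[\Delta u_i]=[S_i\Delta y]+O(1/T),\qquad [S_i\,g\T\Delta u]=-\Gamma_ig_i[\Delta y]+O(1/T).
\]
Also $\Delta y=g\T\Delta u+g\T\Delta d$ and $[S_i\,g\T\Delta d]=-K_ig_i+O(1/T)$. Together these give $(I+\Gamma gg\T)[\Delta u]=-Kg+O(1/T)$, which proves (i).

(ii) By the Cauchy--Schwarz inequality,
\[
g\T Kg=\sum_i\big(g_i\sqrt{\Gamma_i}\big)\big(g_ia_i\Omega_i/\sqrt2\big)\le\beta G.
\]
Hence $|\sigma|\le G\beta/(1+\beta^2)\le G/2$. The first inequality is an equality exactly when $c_i=G/\beta$ for all $i$ with $g_i\ne0$, and the second exactly when $\beta=1$.

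(iii) Take $\Delta u=v-\sigma S$. Then $\av{\Delta y}=\sigma$ and $\av{S\Delta y}=-Kg-\sigma\Gamma g=v$, so \eqref{eq:inc} holds. By Lemma~\ref{lem:stab}, the sequence $\Delta y$ of any other solution converges exponentially to that of this one. By \eqref{eq:inc}, so does $\Delta u$.
\end{proof}

For one input, Theorem~\ref{thm:affine} says that the mean speed is
\[
\frac{K|g|}{1+2(Kg/a\Omega)^2}\le\frac{a\Omega}{2\sqrt2},
\]
whatever the slope, the gain and the window length.

To pass to nonlinear costs, we let the test sequence in \eqref{eq:test} depend on the state. This is in the manner of the perturbed test function method \cite{evans}. It requires no stability assumption, which matters because the lower bound must cover all gains.

\begin{lemma}[Mean motion on a nonlinear cost]\label{lem:balance}
Fix a closed ball $U\subset\mathbb R^n$, a number $\Lambda$, and $\Psi\in C^2(\mathbb R^n)$. Consider any amplitudes and gains with $\max_k|S(k)|\le\Lambda$, and any solution with $\theta(k)\in U$ for $-N<k\le T$. Put $\eta_k=|\Delta\theta(k)|+|a|$ for $-N<k<T$. Then
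\begin{equation}\label{eq:balance}
\Big|\Psi(\theta(T))-\Psi(\theta(0))-\sum_{k=0}^{T-1}\nabla\Psi(\theta(k))\T v\big(\nabla J(\theta(k))\big)\Big|\le C\Big(\max_k\eta_k+\sum_k\eta_k^2\Big),
\end{equation}
where $C$ depends only on $J,\Psi,U,\Lambda,N$ and $n$.
\end{lemma}

\begin{proof}
For $x\in U$ let $g=\nabla J(x)$ and $p=\nabla\Psi(x)$, and define
\[
q=p-\frac{p\T\Gamma g}{1+g\T\Gamma g}\,g,\qquad \psi_k(x)=q+\big(q\T S(k)\big)g.
\]
These functions of $x$ are bounded and Lipschitz on $U$, with constants depending only on the listed data. Direct substitution gives
\begin{equation}\label{eq:pq}
q+(q\T\Gamma g)g=p,\qquad -q\T Kg=p\T v(g).
\end{equation}
For fixed $x$, \eqref{eq:means} gives $\av\psi=q$, $\av{\psi\T S}=q\T\Gamma g$ and $\av{\psi\T\Delta d}=-q\T Kg$.

Write $\approx$ for equality up to an error of the size allowed in \eqref{eq:balance}. In the displayed sums below, $k$ runs from $0$ to $T-1$ and $g,p,q$ are evaluated at $\theta(k)$. We compute $Y=\sum_k\psi_k(\theta(k))\T\Delta u(k)$ in two ways.

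First insert \eqref{eq:inc}, and in the term containing $\Delta y(m)$ replace $\psi_k(\theta(k))$ by $\psi_k(\theta(m))$. Each replacement costs $O(|\theta(k)-\theta(m)|\,|\Delta y(m)|)$. Since $0<k-m<N$, the total cost is $O(\sum\eta_k^2)$. Exchanging the sums as in Lemma~\ref{lem:inc} now gives
\[
Y\approx\sum_k\big(q\T S(k)-q\T\Gamma g\big)\Delta y(k).
\]

Second, use $\Delta u=\Delta\theta-\Delta d$ and $g\T\Delta\theta(k)=\Delta y(k)+O(\eta_k^2)$. In the sum containing $\Delta d$, freeze $\theta$ on consecutive blocks of $N$ samples. This replaces $\psi_k\T\Delta d(k)$ by its mean $-q\T Kg$ at a total cost of $O(|a|+|a|\sum|\Delta\theta|)$. Hence
\[
Y\approx\sum_k\big(q\T\Delta\theta(k)+q\T S(k)\Delta y(k)+q\T Kg\big).
\]

Equating the two expressions cancels the terms containing $S$. By \eqref{eq:pq}, what remains is $\sum_kp\T\Delta\theta(k)\approx\sum_kp\T v(g)$. Taylor's formula for $\Psi$ completes the proof.
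\end{proof}

We now fix $J$, $N$, the frequencies and a starting point $x_0$, and let $a=\varepsilon\bar a$ with $\varepsilon\to0$. For each $\varepsilon$, take any gains and any solution on $-N<k\le T_\varepsilon$ with $u(0)=x_0$. Call this family of transients \emph{gradual} if
\begin{equation}\label{eq:gradual}
\sum_{-N<k<T_\varepsilon}|\Delta u(k)|=O(1)\qquad\text{and}\qquad\max_{-N<k<T_\varepsilon}|\Delta u(k)|\to0.
\end{equation}
This excludes only unbounded travel of the nominal input and jumps comparable to the whole transient. The steps may be much larger than the dither, so \eqref{eq:gradual} by itself allows $T_\varepsilon$ to grow arbitrarily slowly.

\begin{theorem}[Minimum transient time]\label{thm:time}
Let $y_1<y_0=J(x_0)$. Let $\bar G$ be positive and continuous on $[y_1,y_0]$, and suppose that $G(\nabla J(x))\le\varepsilon\bar G(J(x))$ whenever $y_1\le J(x)\le y_0$. For any choice of gains, a gradual family with $J(u(T_\varepsilon))\le y_1$ must have $K_i=O(\varepsilon)$ for all $i$, and
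\begin{equation}\label{eq:time}
\liminf_{\varepsilon\to0}\varepsilon T_\varepsilon\ge\int_{y_1}^{y_0}\frac{2\,dy}{\bar G(y)}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:gradual}, the solutions stay in a fixed ball and $\max|\Delta y|\to0$. Apply \eqref{eq:test} with $\psi$ equal to $S_i$ times the $i$th unit vector. Using \eqref{eq:means},
\[
\Gamma_i\big(|y(T_\varepsilon)-y(0)|-8N\max|\Delta y|\big)\le\sqrt{2\Gamma_i}\sum_k|\Delta u_i(k)|.
\]
The bracket is at least $y_0-y_1-o(1)$, so $\Gamma_i$ is bounded. Thus $K_i=O(\varepsilon)$, and $S$ is bounded.

To prove \eqref{eq:time}, we may restrict to a sequence along which $\varepsilon T_\varepsilon$ is bounded. Then $\sum\eta_k=O(1)$ and $\max\eta_k\to0$, so the right side of \eqref{eq:balance} tends to zero. Take $\Psi=f\circ J$, where $f\in C^2(\mathbb R)$ satisfies $0\le f'\le2/\bar G$ on $[y_1,y_0]$ and $f'=0$ elsewhere. By \eqref{eq:limit},
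\[
\nabla\Psi\T v(\nabla J)=f'(J)\,\sigma(\nabla J)\ge-\varepsilon.
\]
Lemma~\ref{lem:balance} gives $f(y_0)-f(y_1)\le\varepsilon T_\varepsilon+o(1)$. Taking the supremum over $f$ proves the result.
\end{proof}

\begin{remark}
Consider the separable costs of \cite{source}, with minimum $J^*$ at $u^*$ and sector bounds $\alpha_1,\alpha_2$. They satisfy $|\nabla J|\le\alpha_2|u-u^*|$ and $J-J^*\ge\frac12\alpha_1|u-u^*|^2$. With $\nu=\max_ia_i\Omega_i$ and $y_1>J^*$, every gradual family in Theorem~\ref{thm:time} therefore obeys
\begin{equation}\label{eq:sector}
T_\varepsilon\ge(1-o(1))\,\frac{4\sqrt{\alpha_1}}{\alpha_2\,\nu}\Big(\sqrt{y_0-J^*}-\sqrt{y_1-J^*}\Big).
\end{equation}
The gain interval of \cite[Theorem 2]{source} contains gains with $\varepsilon\ll K_i\ll1$. For such gains, no gradual family of solutions of \eqref{eq:loop} lowers the cost by a fixed amount.
\end{remark}

Theorem~\ref{thm:time} singles out the scaling $K=\varepsilon\bar K$. Under it, $S$, $\Gamma$ and $\beta$ do not depend on $\varepsilon$, while $c_i=\varepsilon\bar c_i$ and $v=\varepsilon\bar v$. The equation $\dot x=\bar v(\nabla J(x))$ can be written as
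\begin{equation}\label{eq:flow}
\dot x_i=-\bar K_i\,\frac{\partial J}{\partial x_i}\Big(1+\frac1{\bar c_i}\frac{d}{dt}J(x)\Big).
\end{equation}

\begin{theorem}[Limit flow]\label{thm:flow}
Let $a=\varepsilon\bar a$ and $K=\varepsilon\bar K$. Let $x$ solve \eqref{eq:flow} on $[0,t_1]$ with $x(0)=x_0$, and suppose that $\beta(\nabla J(x(t)))<\beta_\gamma$ on this interval. Then the solution of \eqref{eq:loop} with $u(k)=x_0$ for $k\le0$ satisfies
\[
u(k)=x(\varepsilon k)+O(\varepsilon),\qquad\Delta u(k)=O(\varepsilon),
\]
uniformly for $0\le k\le t_1/\varepsilon$. In particular, these transients are gradual.
\end{theorem}

\begin{proof}
The sequence $h=\Delta y$ satisfies \eqref{eq:h} exactly if, at time $k$, the vector $g$ is replaced by $g_k=\int_0^1\nabla J(\theta(k)+s\Delta\theta(k))\,ds$. Let $H(k)=(h(k-N+1),\dots,h(k-1))$ be its state.

The set $\mathcal G=\{\nabla J(x(t)):0\le t\le t_1\}$ is compact. By Lemma~\ref{lem:stab}, there is a multiple $L$ of $N$ such that the $L$-step transition matrix of \eqref{eq:h} has norm at most $1/4$ for all $g\in\mathcal G$. By continuity, there are $\delta>0$ and $C_0$ such that
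\begin{equation}\label{eq:contract}
|H(k+L)|\le\tfrac12|H(k)|+C_0\varepsilon
\end{equation}
whenever $L$ divides $k$ and $g_k,\dots,g_{k+L-1}$ lie within $\delta$ of one point of $\mathcal G$.

Choose $C_1\ge2C_0$ with $|H(0)|\le C_1\varepsilon$, and choose a small fixed $r_0>0$. Suppose that at the start $k$ of a block of length $L$ we have $|H(k)|\le C_1\varepsilon$ and $|\theta(k)-x(\varepsilon k)|\le r_0$. Applying \eqref{eq:inc} $L$ times shows that all steps in the block are $O(\varepsilon)$. For small $r_0$ and $\varepsilon$, \eqref{eq:contract} then applies and gives $|H(k+L)|\le C_1\varepsilon$. By induction, the steps are uniformly $O(\varepsilon)$ up to the first time at which $|\theta(k)-x(\varepsilon k)|>r_0$.

Up to that time, and for $k\le t_1/\varepsilon$, Lemma~\ref{lem:balance} applied to the coordinate functions gives
\[
\theta(k)=x_0+\varepsilon\sum_{m=0}^{k-1}\bar v\big(\nabla J(\theta(m))\big)+O(\varepsilon).
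\]
The vector field is locally Lipschitz, so the discrete Gronwall inequality yields $\theta(k)-x(\varepsilon k)=O(\varepsilon)$. For small $\varepsilon$, the distance $r_0$ is therefore never exceeded.
\end{proof}

\begin{remark}[Local clocks]\label{rem:clock}
For a separable cost, \eqref{eq:flow} says that subsystem $i$ follows its ideal gradient flow $dx_i/d\tau_i=-\bar K_i\xi_i'(x_i)$ on the clock
\[
\tau_i(t)=t-\frac{J(x_0)-J(x(t))}{\bar c_i}.
\]
A saving made anywhere in the network sets back the clock of every subsystem. Clock $i$ runs backwards whenever the total cost falls faster than $\bar c_i$.
\end{remark}

It is observed in \cite[Remark 4]{source} that the scheme resembles a Gabor transform with the Gaussian window replaced by a rectangular one. We next ask how much a different window can gain. Take one input with dither $a\sin(\omega k+\vartheta)$, and put $e_\vartheta(k)=e^{-j(\omega(k+1/2)+\vartheta)}$. Any taper on the last $M+1$ samples, combined with any fixed linear detrending of those samples that removes constants, gives after demodulation an estimate of the form
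\begin{equation}\label{eq:general}
\hat g(k)=\frac{2}{a\Omega}\Re\Big[e_\vartheta(k)\sum_{m=1}^{M}w_m\Delta y(k-m)\Big],\qquad w_m\in\mathbb C.
\end{equation}
Let $W(\zeta)=\sum_mw_m\zeta^m$. We normalize by $W(e^{-j\omega})=1$, so that $\av{\hat g}=g$ when $u$ is frozen on an affine cost. The estimate in \eqref{eq:loop} has $M=N-1$ and $w_m=(e^{j\omega m}-1)/N$. The first part of the following theorem uses Herman's device of complexifying the phase \cite{herman}.

\begin{theorem}[Other windows]\label{thm:taper}
Consider the loop $\Delta u=-K\hat g$ with one input, on an affine cost with slope $g\ne0$.
\begin{enumerate}[(i)]
\item For any normalized estimator \eqref{eq:general}, if all solutions have bounded steps for every phase $\vartheta$, then $K|g|\le2^{M-1}a\Omega$.
\item For each integer $p\ge0$ there is a normalized estimator with $M=N+2p$ that has the following property. If
\[
K|g|\le\tfrac18\,a\Omega\,\sec^{2p}(\omega/4),
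\]
then for every phase, all solutions have bounded steps and descend with mean speed at least $K|g|/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=2Kg/(a\Omega)$ and $h=\Delta y$. The loop is
\[
h(k)=g\Delta d(k)-b\sum_{m=1}^M\Re\big[e_\vartheta(k)w_m\big]h(k-m).
\]

(i) Let $\Pi$ be the cyclic delay on $\mathbb C^N$, let $F=\mathrm{diag}(e_0(0),\dots,e_0(N-1))$, and let $\overline W$ have the conjugate coefficients of $W$. With $s=e^{-j\vartheta}$, define
\[
D(\zeta,s)=\det\Big(I+\frac b2\big(sF\,W(\zeta\Pi)+s^{-1}\overline F\,\overline W(\zeta\Pi)\big)\Big).
\]
A zero with $0<|\zeta|<1$ gives a homogeneous solution equal to $\zeta^{-k}$ times a nonzero $N$-periodic sequence. Its real or imaginary part is unbounded, contrary to the hypothesis. Since $D(0,s)=1$, Jensen's formula shows that $\log|D|$ has mean zero over $|\zeta|=1$, for every $|s|=1$.

On the other hand, $s^ND$ is a polynomial in $s$ of degree at most $2N$. Its coefficient of $s^{2N}$ has modulus
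\[
|b/2|^N\prod_{t=0}^{N-1}\big|W(\zeta e^{2\pi jt/N})\big|.
\]
By Jensen's formula, the mean of $\log|D|$ over $|s|=1$ is at least the logarithm of this quantity. Let $\log\mathcal M$ be the mean of $\log|W|$ on the unit circle. Averaging over $\zeta$ gives $|b|\mathcal M\le2$. Factoring the polynomial $W(\zeta)/\zeta$, which has degree at most $M-1$, gives $1=|W(e^{-j\omega})|\le2^{M-1}\mathcal M$. Hence $|b|\le2^M$.

(ii) Let $\kappa(k)=\Re e_\vartheta(k)$, and define
\[
\mathcal Af(k)=\frac1N\sum_{m=1}^Nf(k-m),\qquad\mathcal Bf(k)=\frac{f(k)+f(k-1)}2,\qquad\hat g=\frac2{a\Omega}\mathcal A\mathcal B^{2p}[\kappa h].
\]
This is a rectangular window smoothed by a binomial taper. It has the form \eqref{eq:general} and is normalized. Put $f=\mathcal B^p[\kappa h]$. Since $h=ga\Omega\kappa-b\mathcal A\mathcal B^pf$,
\[
f=f_0-b\,(\mathcal B^p\kappa\mathcal B^p)\mathcal Af,\qquad f_0=ga\Omega\,\mathcal B^p[\kappa^2].
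\]
Multiplication by $\kappa$ is the mean of two frequency shifts by $\pm\omega$, and
\[
\Big|\cos\frac\lambda2\cos\frac{\lambda\pm\omega}2\Big|\le\cos^2\frac\omega4\qquad\text{for all }\lambda.
\]
The operator $b(\mathcal B^p\kappa\mathcal B^p)\mathcal A$ therefore has norm at most $|b|\cos^{2p}(\omega/4)\le1/4$. This holds both on $\ell^2(\mathbb Z)$ and on $N$-periodic sequences with the r.m.s.\ norm. The operator is causal, so by the small-gain theorem all homogeneous solutions are square summable. Every solution $f$ thus converges to the unique periodic one, for which
\[
|\av f-\av{f_0}|\le\tfrac13\av{f_0^2}^{1/2}\le\frac{|g|a\Omega}{3\sqrt2}<\frac{|g|a\Omega}4.
\]
As $\av{f_0}=ga\Omega/2$, we obtain $|\av{\hat g}-g|<|g|/2$.
\end{proof}

\begin{remark}
These limits concern estimators that slide while the input moves. If $u$ is held for a whole window and then updated once, as in sampled-data ESC \cite{teel}, the estimate on an affine cost is exact and the speed is unrestricted.
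\end{remark}

In summary, lengthening the rectangular window does not raise the limit \eqref{eq:limit}. For one input, tapering it raises the attainable speed exponentially, but no finite window of the form \eqref{eq:general} is stable for all slopes and phases at a fixed gain.

\section{Case Example: A network with quadratic costs}

Let $J(u)=\frac12\sum_iu_i^2$, which satisfies the assumptions on the cost in \cite{source} with $\alpha_1=\alpha_2=\bar H_i=1$. The numbers below come from closed-form solutions of \eqref{eq:flow}, and describe the loop in the limit of small dither.

Choose amplitudes with $a_i\Omega_i=\nu$ for all $i$, and let $|x_0|=R_0$. By \eqref{eq:sector}, a gradual transient that reduces $|u|$ to $\lambda R_0$, where $0<\lambda<1$, needs at least
\[
(1-o(1))\,\frac{\sqrt2R_0}{\nu}\cdot2(1-\lambda)
\]
samples. Conversely, take $\gamma\ge6$ and $K_i=\nu/(\sqrt2R_0)$. Then $c_i=\nu R_0/\sqrt2$, and $\beta=|x|/R_0\le1$ along the flow. By Theorem~\ref{thm:flow} and Remark~\ref{rem:clock}, the loop reaches this level after
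\[
(1+o(1))\,\frac{\sqrt2R_0}{\nu}\Big(\ln\frac1\lambda+\frac{1-\lambda^2}2\Big)
\]
samples. The ratio of the two times is below $1.07$ at $\lambda=\frac12$, and tends to $1$ as $\lambda\to1$. Hence the constant $2$ in \eqref{eq:time} cannot be increased.

If each subsystem starts at distance $R$ from its optimum, the lower bound on the halving time is $\sqrt{2n}\,R/\nu$. Sharing one measurement thus slows each subsystem by a factor of order $\sqrt n$, although the cost is separable and the dithers are orthogonal.

\subsection{Example 2: One subsystem displaces another}

Take $n=2$ with equal amplitudes and equal gains. Use two of the frequencies from the examples in \cite{source}, namely $\omega_1=2\pi\cdot47/128$ and $\omega_2=2\pi\cdot6/128$, and let $N=768$, so that $\gamma=6$. Then $\varrho=c_1/c_2=\Omega_1^2/\Omega_2^2\approx38.82$. Put $X_i=\Gamma_ix_i^2$, so that $\beta^2=X_1+X_2$. The flow \eqref{eq:flow} becomes
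\[
\dot x_1=-\bar Kx_1\frac{1+(1-1/\varrho)X_2}{1+\beta^2},\qquad\dot x_2=-\bar Kx_2\frac{1-(\varrho-1)X_1}{1+\beta^2}.
\]
Thus $|x_1|$ decreases to zero, while $|x_2|$ grows until $X_1=1/(\varrho-1)$. By Remark~\ref{rem:clock}, the quantity
\[
\ln(X_2/X_1)+(\varrho-1)X_1+(1-1/\varrho)X_2
\]
is constant along the flow.

Start from $x_0=(R,\,10^{-4}R)$ with $K=a\Omega_1/(2R)$, so that $X_1(0)=\frac12$. The conserved quantity gives $\max X_2\approx0.412$. Hence $\beta^2<0.92$ throughout, and Theorem~\ref{thm:flow} applies. The error of the second subsystem rises from $10^{-4}R$ to about $0.146R$, a factor of more than $1400$, before it decays.

Here $KN\to0$, so the gain lies well inside the interval of \cite[Theorem 2]{source}. An error bound of the form in \cite[Lemma 1]{source} would give the second gradient estimate the correct sign throughout this rise. Such a bound therefore does not hold for \eqref{eq:loop}. By \eqref{eq:v}, reversal in the limit flow is avoided by making all $c_i$ equal, that is, by choosing $K_i$ proportional to $a_i^2\Omega_i^2$.

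\section{Conclusion}

This paper determined how fast FFT-based extremum seeking can descend with a sliding rectangular window and in-phase readout. On affine costs, the best rate with bounded steps is half the r.m.s.\ rate induced by the dither, and it is attained when $\gamma\ge6$ (Theorem~\ref{thm:affine}). The same limit bounds the duration of gradual transients on smooth costs (Theorem~\ref{thm:time}). In the stable range of Theorem~\ref{thm:flow}, the subsystems of a separable network interact through the fall of the total cost. For one input on an affine cost, the largest gain that a linear sliding estimator can tolerate at all phases is exponential in its length (Theorem~\ref{thm:taper}). The exact exponent remains open, as do transients that are not gradual and the signed-magnitude readout with several inputs.

\appendix
\section{The signed-magnitude estimate}\label{app}

Here the size of the gradient is read from the amplitude spectrum. Its sign is taken to be positive when the cost bin is within $90^\circ$ of the dither bin.

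\begin{proposition}
Let $n=1$, let $J$ be affine with slope $g\ne0$, and let $\Delta u=-K\hat g$ with $\hat g=|z|\,\mathrm{sgn}(\Re z)$. For every gain and window length, any solution with $N$-periodic steps satisfies $|\av{\Delta u}|\le2a\Omega/\sqrt3$.
\end{proposition}

\begin{proof}
Let $b=2Kg/(a\Omega)$ and $e_0(k)=e^{-j\omega(k+1/2)}$. Since $\Delta y$ is $N$-periodic, summation by parts in \eqref{eq:z} gives
\[
z(k)=\frac2{a\Omega}\big(\av{e_0\Delta y}-e_0(k)\av{\Delta y}\big).
\]
Substituting $\Delta y=g(\Delta d-K\hat g)$, we get
\[
z(k)=Z+\ell\,e_0(k),\qquad Z=g-b\av{e_0\hat g},\qquad\ell=b\av{\hat g}.
\]
The mean speed is $a\Omega|\ell|/(2|g|)$.

These formulas imply $\av{\hat g\,\Re z}=g\av{\hat g}=g\ell/b$. Also $\hat g\,\Re z\ge(\Re z)^2$ and $\av{(\Re z)^2}\ge\ell^2/2$. Hence $|\ell|\le2|g|/|b|$, which proves the claim when $b^2\ge3/4$.

For $b^2<3/4$, Bessel's inequality gives $\av{\hat g}^2+2|\av{e_0\hat g}|^2\le\av{\hat g^2}\le|Z|^2+\ell^2$. Multiplying by $b^2$ and then maximizing over $Z$,
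\[
(1-b^2)\ell^2\le b^2|Z|^2-2|Z-g|^2\le\frac{2b^2g^2}{2-b^2}.
\]
Thus $\ell^2\le\frac{24}5g^2<\frac{16}3g^2$, which proves the claim in this case too.
\end{proof}

\end{document}
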